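# Generalization Properties of Nonparametric Kernel Learning: A Sharp Sampling Theorem for Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric kernel learning returns a positive semi-definite (PSD) matrix on $m$ random points, and an out-of-sample extension then looks for the kernel behind it. Each entry may depend on the whole sample, so it is not clear that a positive definite kernel lies behind the matrix at all. We prove that for *every* algorithm returning PSD matrices with diagonal at most one, the regression function of the entries is within $2/\sqrt{m-1}$ in $L^2$ of a positive definite kernel bounded by one. Equivalently, the semidefinite program that maximizes alignment with a similarity of unit $L^2$ norm exceeds its population optimum by at most $2/\sqrt{m-1}$ in expectation. The constant 2 is optimal, and no smoothness, capacity or rank assumption is made. We deduce generalization bounds for convex losses. We also construct a positive definite out-of-sample extension that has no tuning parameter and attains the minimax rate, even for noisy and indefinite similarities. The proof builds a dual certificate one point at a time from a supermartingale of Schur complements.

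**Keywords:** kernel learning, out-of-sample extensions, semidefinite programming, hyper-RKHS, finite de Finetti theorems

## 1. Introduction

A positive definite (PD) kernel produces a PSD Gram matrix on every sample. Many algorithms work in the opposite direction: they optimize over PSD matrices on the sample and never specify a kernel. Examples include nonparametric kernel learning (Lanckriet et al., 2004; Hoi et al., 2007), semidefinite embeddings (Weinberger and Saul, 2006; Fanuel et al., 2017), and the repair of indefinite similarities (Higham, 2002). Using the result on new data requires an out-of-sample extension (Bengio et al., 2004).

Hyper-reproducing kernel Hilbert spaces (hyper-RKHS; Ong et al., 2005) turn this task into regression on pairs (Pan et al., 2017). Liu et al. (2021) derive learning rates for that regression under approximation and capacity conditions. They allow the learned kernel to be indefinite, on the ground that a PSD input matrix does not reveal whether the underlying kernel is PD.

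Their analysis draws each entry from a distribution determined by its two points. A matrix produced by an optimizer is different, because every entry is fitted to the entire sample. This leads to the following question:

> *Does a PSD matrix learned on a sample have an underlying PD kernel, and how accurately can that kernel be recovered?*

Uniform convergence cannot answer it. If the input distribution has no atoms, the values of a measurable PD kernel on the sample place no restriction on its values elsewhere. We therefore compare the sample problem and the population problem through their duals.

Theoretically, in Section 3, we determine the worst-case gap between the two problems, including its leading constant. The previous general result known to us (Barak et al., 2011) requires bounded similarities and an unspecified polynomial number of points in $1/\epsilon$ for accuracy $\epsilon$. We show that $1+4/\epsilon^2$ points suffice for expected error $\epsilon$ whenever the similarity has second moment at most one, and that 4 cannot be lowered.

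Algorithmically, in Section 2, we construct a PD extension of the learned matrix. Its mean squared distance from the best PD kernel bounded by one is $O(\sigma/\sqrt m+1/m)$, where $\sigma^2$ is the risk of that kernel. This rate is minimax optimal. We also obtain a guarantee for regression in hyper-RKHS applied to a learned matrix.

Section 4 and the appendix contain the proofs. Section 5 discusses related work, and Section 6 concludes.

## 2. Learning over PSD Matrices

### 2.1 Risk Minimization

Let $X$ be a standard Borel space with a probability measure $\rho_X$, and let $m\ge2$.

**Definition 1.** $\mathcal P_m$ is the set of PSD matrices $K\in\mathbb R^{m\times m}$ with $K_{ii}\le1$ for all $i$. $\mathcal P$ is the set of kernels $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $\varphi:X\to\ell_2$ is measurable and $\|\varphi(x)\|\le1$ for all $x$.

Unmarked norms and inner products of kernels are those of $L^2(\rho_X\otimes\rho_X)$. In this space $\mathcal P$ is bounded, convex and closed (Appendix A.1). For matrices we write

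$$\langle A,B\rangle_m=\frac1{m(m-1)}\sum_{i\ne j}A_{ij}B_{ij},\qquad \|A\|_m^2=\langle A,A\rangle_m .$$

Inside these expressions a kernel stands for its matrix on the sample.

Given a symmetric response matrix $Y=(y_{ij})$, the first model maximizes the unnormalized alignment (Cristianini et al., 2001):

$$\mathcal A_{\mathbf z}=\max_{K\in\mathcal P_m}\langle Y,K\rangle_m .\tag{1}$$

The second minimizes an empirical risk with a loss $\mathcal T$:

$$\min_{K\in\mathcal P_m}\mathcal E_{\mathbf z}(K),\qquad \mathcal E_{\mathbf z}(K)=\frac1{m(m-1)}\sum_{i\ne j}\mathcal T(y_{ij},K_{ij}).\tag{2}$$

For the squared loss, the off-diagonal part of the minimizer is a Euclidean projection. It is therefore unique and equivariant under permutations of the points. We denote this minimizer, with unit diagonal, by $\widehat K$.

### 2.2 Out-of-sample Extensions

The first extension uses the responses between a new point and a set of landmarks. Let $m\ge3$, and split $2m-2$ training points into $m$ landmarks and $m-2$ calibration points.

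1. For any point $x$ that is not a landmark, solve (2) with the squared loss on the landmarks together with $x$. Let $b(x)\in\mathbb R^m$ be the fitted entries between $x$ and the landmarks, divided by $m$.
2. Let $C$ be the sum of $b(x)b(x)^\top$ over the calibration points, and put $R_t=(C+t^2I)^{-1}$.
3. For new points with $b=b(x)$ and $b'=b(x')$, output

$$\widehat k(x,x')=\frac{2m}{\pi}\int_0^\infty\frac{b^\top R_tb'}{(1+b^\top R_tb)(1+b'^\top R_tb')}\,dt .\tag{3}$$

Up to a positive factor, (3) is the inner product of the square-integrable features $t\mapsto R_t^{1/2}b/(1+b^\top R_tb)$. Hence $\widehat k$ gives a PSD matrix on any number of new points. When the responses are noisy, the feature of a point depends on its observed responses.

The second extension uses only the coordinates of the new points. As in Liu et al. (2021), let $X$ be a compact metric space and let $\underline{\mathcal H}$ be a hyper-RKHS. This is an RKHS of symmetric functions on $X\times X$, with a continuous reproducing kernel satisfying $\underline k(\underline x,\underline x)\le\mathcal G^2$. Ridge regression on the learned matrix gives

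$$k_{\mathbf z,\lambda}=\operatorname*{argmin}_{k\in\underline{\mathcal H}}\Big\{\|k-\widehat K\|_m^2+\lambda\|k\|_{\underline{\mathcal H}}^2\Big\}.\tag{4}$$

## 3. Generalization Properties of Learning over PSD Matrices

### 3.1 Problem Settings and Notations

The points $x_1,x_2,\dots$ are independent with law $\rho_X$. A *model* is a measurable function $F(x,x',\xi)$ that is symmetric in $x,x'$. It generates the responses

$$y_{ij}=F(x_i,x_j,\xi_{ij}),\qquad i\ne j,$$

where the $\xi_{ij}=\xi_{ji}$, $i<j$, are uniform on $[0,1]$ and independent of each other and of the points. The model is *noiseless* if $F$ does not depend on $\xi$. Our only standing assumption is

$$\|F\|^2:=\mathbb E\,y_{12}^2<\infty .$$

The target function $k_F(x,x')=\int_0^1F(x,x',\xi)\,d\xi$ may be indefinite, discontinuous and unbounded. The population versions of (1) and (2) are

$$\mathcal A(F)=\max_{k\in\mathcal P}\langle k_F,k\rangle,\qquad \mathcal E^*=\min_{k\in\mathcal P}\mathbb E\,\mathcal T\big(y_{12},k(x_1,x_2)\big).$$

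For the squared loss, the minimizer is the projection $k^*$ of $k_F$ onto $\mathcal P$. We put

$$\sigma^2=\mathbb E\big(y_{12}-k^*(x_1,x_2)\big)^2,$$

which accounts for both the noise and the distance of the target from $\mathcal P$.

### 3.2 Main Results

Our first result makes no assumption on how the matrix was produced.

**Theorem 2.** *Let $K$ be any random element of $\mathcal P_m$, depending arbitrarily on $x_1,\dots,x_m$ and on further randomness. Define its regression function by*

$$\bar k(x,x')=\frac1{m(m-1)}\sum_{i\ne j}\mathbb E\big[K_{ij}\mid x_i=x,\ x_j=x'\big].$$

*Then*

$$\min_{k\in\mathcal P}\|\bar k-k\|\le\frac2{\sqrt{m-1}} .$$

*No constant smaller than 2 is valid for all $m$, $X$, $\rho_X$ and $K$.*

**Remark:** Every symmetric $g\in L^2$ satisfies $\mathbb E\|K-g\|_m^2=\mathbb E\|K-\bar k\|_m^2+\|g-\bar k\|^2$. So when the given matrix always lies in $\mathcal P_m$, admitting indefinite kernels improves the best mean squared fit by at most $4/(m-1)$. This is of smaller order than every learning rate proved by Liu et al. (2021).

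The elementary inequality $\mathbb E\sum_{i,j}f(x_i)f(x_j)K_{ij}\ge0$ shows only that each eigenvalue of $\bar k$ is at least $-1/(m-1)$. It controls neither the number of negative eigenvalues nor the diagonal of a PD approximation.

Theorem 2 is dual to the following sampling theorem.

**Theorem 3.** *For every model $F$ and every $m\ge2$,*

$$\mathcal A(F)\le\mathbb E\,\mathcal A_{\mathbf z}(F)\le\mathcal A(F)+\frac{2\|F\|}{\sqrt{m-1}} .\tag{5}$$

*The constant 2 is optimal.*

**Remark:** Suppose $|F|\le1$. Changing one of the independent variables $(x_i,(\xi_{ij})_{j<i})$ changes $\mathcal A_{\mathbf z}$ by at most $4/m$. McDiarmid's inequality then gives, with confidence $1-\delta$,

$$|\mathcal A_{\mathbf z}(F)-\mathcal A(F)|\le\frac2{\sqrt{m-1}}+\sqrt{\frac{8\log(2/\delta)}m}.$$

Sparse observations are also covered. If each pair is kept with probability $p$ and rescaled by $1/p$, then $k_F$ is unchanged and the error term in (5) becomes $2\|F\|/\sqrt{p(m-1)}$.

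We next turn to problem (2).

**Theorem 4.** *(i) Let $\mathcal T(y,\cdot)$ be convex and $L$-Lipschitz for every $y$, with $\mathbb E|\mathcal T(y_{12},0)|<\infty$. Then*

$$\mathcal E^*-\frac{2L}{\sqrt{m-1}}\le\mathbb E\min_{K\in\mathcal P_m}\mathcal E_{\mathbf z}(K)\le\mathcal E^* .$$

*(ii) For the squared loss,*

$$\mathbb E\|\widehat K-k^*\|_m^2\le\frac{2\sigma}{\sqrt{m-1}} .$$

*(iii) If $|F|\le1$, then $\widehat\sigma=\|Y-\widehat K\|_m$ satisfies $\mathbb E|\widehat\sigma-\sigma|\le7/\sqrt{m-1}$.*

**Remark:** Part (i) includes the $\varepsilon$-insensitive loss, with $L=1$. Part (ii) says that the learned matrix approaches the Gram matrix of one fixed kernel, however indefinite the similarity is. Part (iii) estimates the distance from a bounded noiseless similarity to $\mathcal P$ within $\epsilon$ from $O(\epsilon^{-2})$ points.

The kernel $k^*$ can also be recovered outside the sample.

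**Theorem 5.** *(i) For every model, every $m\ge3$ and two independent new points $x,x'\sim\rho_X$, the extension (3) satisfies*

$$\mathbb E\big(\widehat k(x,x')-k^*(x,x')\big)^2\le34\Big(\frac\sigma{\sqrt m}+\frac1m\Big).$$

*(ii) Let $n\ge3$ and $0\le\sigma_0\le\sqrt n$, and let $\rho_X$ be uniform on $n^2$ points. Consider any estimator of $k^*(x_1,x_2)$ that sees $x_1,\dots,x_n$ and all their responses except $y_{12}$. There is a model with $\sigma\le\sigma_0$ on which its mean squared error is at least*

$$\frac1{22}\Big(\frac{\sigma_0}{\sqrt n}+\frac1n\Big).$$

**Remark:** The extension (3) is such an estimator with $n=2m$. It is therefore minimax optimal up to a universal constant, without knowledge of $\sigma$.

For the extension (4), define the regularization error $\mathcal D(\lambda)=\min_{k\in\underline{\mathcal H}}\{\|k-k^*\|^2+\lambda\|k\|_{\underline{\mathcal H}}^2\}$.

**Corollary 6.** *Let $0<\delta<1$ and $\lambda\ge2\mathcal G^2/\sqrt{m\delta}$. With confidence $1-\delta$,*

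$$\|k_{\mathbf z,\lambda}-k^*\|^2\le\frac{16}\delta\Big(\mathcal D(\lambda)+\frac\sigma{\sqrt{m-1}}\Big).$$

## 4. Framework of Proofs

The main task is the upper bound in (5). We start from a dual certificate for $m$ copies of the population and replace the copies by sample points, one at a time. Each replacement is paid for by increasing one diagonal entry. The key fact is that no replacement increases the expected cost of a later one.

### 4.1 Random Compression of a Block Matrix

Let $N\succ0$ have blocks indexed by $1,\dots,m$. Write $\bar s$ for the set of indices other than $s$, and define

$$G_s(N)=N_{s\bar s}N_{\bar s\bar s}^{-1}N_{\bar ss}.$$

**Lemma 7.** *Let $M\succ0$ have blocks $M_{ij}$, $1\le i,j\le m$. Let $(V_i,\Lambda_i)$ be independent pairs of random matrices, each taking finitely many values, with*

$$\Lambda_i\succ0,\qquad\mathbb E\big[V_i\Lambda_i^{-1}V_i^\top\big]\preceq M_{ii}^{-1}.$$

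*Then there are random matrices $\Delta_i\succeq0$ with*

$$\mathbb E\,\Delta_i\preceq\mathbb E\big[V_i^\top G_i(M)V_i\big]$$

*such that the matrix with off-diagonal blocks $V_i^\top M_{ij}V_j$ and diagonal blocks $\Lambda_i+\Delta_i$ is strictly positive definite for every outcome.*

**Proof.** Put $M^{(0)}=M$. Given $N=M^{(t-1)}\succ0$, set

$$\Delta_t=V_t^\top G_t(N)V_t .$$

Form $M^{(t)}$ by replacing $N_{tt}$ with $\Lambda_t+\Delta_t$ and, for $j\ne t$, replacing $N_{tj}$ with $V_t^\top N_{tj}$ and $N_{jt}$ with $N_{jt}V_t$. The Schur complement of $N_{\bar t\bar t}$ in $M^{(t)}$ equals $\Lambda_t$, so $M^{(t)}\succ0$. The final matrix $M^{(m)}$ is the one in the statement.

It remains to bound $\mathbb E\Delta_s$. Fix $t<s$ and again let $N=M^{(t-1)}$, so that $N_{tt}=M_{tt}$ and $N_{ss}=M_{ss}$. Let $J$ be the set of indices other than $s$ and $t$. For $a,b\in\{s,t\}$ put

$$\Gamma_{ab}=N_{aJ}N_{JJ}^{-1}N_{Jb},\qquad U=N_{st}-\Gamma_{st},$$

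with $\Gamma_{ab}=0$ if $J$ is empty. Eliminating the blocks in $J$ first gives

$$\begin{aligned}
G_s(N)&=\Gamma_{ss}+U(M_{tt}-\Gamma_{tt})^{-1}U^\top,\\
G_t(N)&=\Gamma_{tt}+U^\top(M_{ss}-\Gamma_{ss})^{-1}U,\\
G_s(M^{(t)})&=\Gamma_{ss}+UV_t\big(\Lambda_t+\Delta_t-V_t^\top\Gamma_{tt}V_t\big)^{-1}V_t^\top U^\top .
\end{aligned}$$

All three inverted matrices are Schur complements in strictly positive definite matrices.

The second identity shows that $\Delta_t\succeq V_t^\top\Gamma_{tt}V_t$. Hence the inverse in the third identity is at most $\Lambda_t^{-1}$. The pair $(V_t,\Lambda_t)$ is independent of $N$, and $0\prec M_{tt}-\Gamma_{tt}\preceq M_{tt}$. Therefore

$$\mathbb E\big[G_s(M^{(t)})\mid N\big]\preceq\Gamma_{ss}+UM_{tt}^{-1}U^\top\preceq G_s(N).$$

Iterating over $t=1,\dots,s-1$ yields $\mathbb E\,G_s(M^{(s-1)})\preceq G_s(M)$. Since $V_s$ is independent of $M^{(s-1)}$, the bound on $\mathbb E\Delta_s$ follows. ∎

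### 4.2 Estimate the Alignment

**Proposition 8.** *The upper bound in (5) holds for every noiseless model $W$ on a finite space.*

**Proof.** Let $X=\{1,\dots,n\}$ have masses $p_a>0$, and put $A_{ab}=\sqrt{p_ap_b}\,W(a,b)$. Then $\|A\|_{\mathrm F}=\|W\|$ and

$$\mathcal A(W)=\max\{\operatorname{tr}(AZ):Z\succeq0,\ Z_{aa}\le p_a\}.$$

This program is strictly feasible. Strong duality provides a diagonal matrix $D$ with

$$D\succeq0,\qquad D\succeq A,\qquad\sum_ap_aD_{aa}=\mathcal A(W).$$

Fix $\theta>\sqrt{m-1}\,\|W\|$, so that $\theta>\|A\|_{\mathrm{op}}$. Set $S=(m-1)D+\theta I$, and define

$$M_{ii}=S,\qquad M_{ij}=-A\quad(i\ne j).$$

On vectors whose $m$ blocks are equal, $M$ acts blockwise as $S-(m-1)A\succeq\theta I$. On vectors whose blocks sum to zero, it acts blockwise as $S+A\succ0$. Hence $M\succ0$. The same decomposition applied to $M_{\bar i\bar i}$ gives

$$G_i(M)=(m-1)\,A\big(S-(m-2)A\big)^{-1}A\preceq\frac{m-1}\theta A^2,$$

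because $S-(m-2)A=(m-2)(D-A)+D+\theta I\succeq\theta I$.

Take the column vectors $V_i=e_{x_i}/\sqrt{p_{x_i}}$ and the scalars $\Lambda_i=S_{x_ix_i}$. They satisfy

$$\mathbb E\,V_iV_i^\top=I,\qquad\mathbb E\big[V_i\Lambda_i^{-1}V_i^\top\big]=S^{-1},\qquad V_i^\top AV_j=W(x_i,x_j).$$

Lemma 7 now gives a PSD matrix with off-diagonal entries $-W(x_i,x_j)$ and diagonal entries $\Lambda_i+\Delta_i$, where

$$\mathbb E\Lambda_i=(m-1)\mathcal A(W)+\theta,\qquad\mathbb E\Delta_i\le\frac{m-1}\theta\|W\|^2 .$$

Its trace inner product with any $K\in\mathcal P_m$ is nonnegative, so

$$\sum_{i\ne j}W(x_i,x_j)K_{ij}\le\sum_i(\Lambda_i+\Delta_i).\tag{6}$$

Maximize over $K$, divide by $m(m-1)$ and take expectations:

$$\mathbb E\mathcal A_{\mathbf z}(W)\le\mathcal A(W)+\frac\theta{m-1}+\frac{\|W\|^2}\theta .$$

Letting $\theta\downarrow\sqrt{m-1}\,\|W\|$ completes the proof. ∎

Infinite spaces and noise do not change the constant. The following reduction is proved in Appendix A.2.

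**Proposition 9.** *Fix $m$ and $c\ge0$. If $\mathbb E\mathcal A_{\mathbf z}(F)\le\mathcal A(F)+c\|F\|$ for all noiseless models on finite spaces, then the same inequality holds for all models.*

**Proof of Theorem 3.** The upper bound follows from Propositions 8 and 9. For the lower bound, substitute the Gram matrix of a population maximizer into (1). Optimality is shown in Appendix A.3. ∎

**Proof of Theorem 2.** Let $k$ be the projection of $\bar k$ onto $\mathcal P$, and put $W=\bar k-k$. The projection property gives $\mathcal A(W)=\langle W,k\rangle$. By the definition of $\bar k$ and Theorem 3,

$$\langle W,\bar k\rangle=\mathbb E\langle W,K\rangle_m\le\mathbb E\mathcal A_{\mathbf z}(W)\le\langle W,k\rangle+\frac{2\|W\|}{\sqrt{m-1}} .$$

Thus $\|W\|^2\le2\|W\|/\sqrt{m-1}$. Optimality is shown in Appendix A.3. ∎

### 4.3 Derive Convergence Rates

We use one standard variance bound. Let $h_{ij}=h(x_i,x_j,\xi_{ij})$ be symmetric with values in a Hilbert space, and let $\bar h$ be its average over $i\ne j$. The orthogonal Hoeffding decomposition $h_{ij}-\mathbb Eh_{12}=u(x_i)+u(x_j)+w_{ij}$ gives

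$$\mathbb E\|\bar h-\mathbb Eh_{12}\|^2=\frac4m\mathbb E\|u(x_1)\|^2+\frac2{m(m-1)}\mathbb E\|w_{12}\|^2\le\frac2m\mathbb E\|h_{12}\|^2.\tag{7}$$

**Proof of Theorem 4.** (i) The population risk is convex and continuous on $L^2$, so it has a minimizer in $\mathcal P$. Substituting its Gram matrix gives the upper bound.

For the lower bound we may assume that $\mathcal T(y,t)$ is continuously differentiable in $t$. Indeed, averaging over $[t-\eta,t+\eta]$ preserves convexity and the Lipschitz constant, and changes every risk by at most $L\eta$.

Let $k_0$ be a population minimizer. Define the model $F'=-\partial_t\mathcal T(F,k_0)$, with response matrix $Y'$. Then $\|F'\|\le L$, and first-order optimality gives $\mathcal A(F')=\mathbb E\langle Y',k_0\rangle_m$. By convexity, every $K\in\mathcal P_m$ satisfies

$$\mathcal E_{\mathbf z}(K)\ge\mathcal E_{\mathbf z}(k_0)-\langle Y',K-k_0\rangle_m\ge\mathcal E_{\mathbf z}(k_0)-\mathcal A_{\mathbf z}(F')+\langle Y',k_0\rangle_m .$$

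Minimize over $K$, take expectations and apply (5).

(ii) Now take $F'=F-k^*$, with response matrix $Y'$. We have $\|F'\|=\sigma$ and $\mathcal A(F')=\mathbb E\langle Y',k^*\rangle_m$. Theorem 3 gives

$$\mathbb E\langle Y',\widehat K-k^*\rangle_m\le\frac{2\sigma}{\sqrt{m-1}} .\tag{8}$$

Since $\widehat K$ is a projection, $\langle Y-\widehat K,\widehat K-k^*\rangle_m\ge0$. Hence $\|\widehat K-k^*\|_m^2\le\langle Y',\widehat K-k^*\rangle_m$, and (8) applies.

(iii) If $\sigma=0$ then $\widehat\sigma=0$ almost surely, so assume $\sigma>0$. Optimality of $\widehat K$ and expansion of the square give

$$0\le\|Y'\|_m^2-\widehat\sigma^2\le2\langle Y',\widehat K-k^*\rangle_m .$$

Since $|F'|\le2$, inequality (7) bounds the variance of $\|Y'\|_m^2$ by $8\sigma^2/m$. Together with (8), this gives $\mathbb E|\widehat\sigma^2-\sigma^2|\le(4+\sqrt8)\,\sigma/\sqrt{m-1}$. Finally, $|\widehat\sigma-\sigma|\le|\widehat\sigma^2-\sigma^2|/\sigma$. ∎

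The extension (3) is controlled by a deterministic inequality, proved in Appendix A.4.

**Lemma 10.** *Let $B$ have rows $b_1^\top,\dots,b_m^\top$, and put $T=(BB^\top)^{1/2}$. For $i\ne j$, let $\widehat k_{ij}$ be the value of (3) with $b=b_i$, $b'=b_j$ and $C=\sum_{l\ne i,j}b_lb_l^\top$. Then*

$$\sum_{i\ne j}\big(\widehat k_{ij}/m-T_{ij}\big)^2\le\sum_iT_{ii}^2 .$$

We also use the inequality of Araki and Yamagami (1981): for real matrices $B_1,B_2$ of equal size,

$$\big\|(B_1B_1^\top)^{1/2}-(B_2B_2^\top)^{1/2}\big\|_{\mathrm F}\le\sqrt2\,\|B_1-B_2\|_{\mathrm F}.\tag{9}$$

**Proof of Theorem 5(i).** The two new points and the calibration points form $m$ exchangeable points. Let $B$ have their vectors $b(\cdot)$ as rows.

Let $\varphi$ be a feature map of $k^*$ with $\|\varphi\|\le1$. Let $\Phi$ have the rows $\varphi(\cdot)/\sqrt m$ at these $m$ points, and let $\Psi$ have the corresponding rows at the landmarks. We may work in the finite-dimensional span of these rows. Put $P=\Phi\Phi^\top$, $\Sigma=\Phi^\top\Phi$ and $\Sigma'=\Psi^\top\Psi$.

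By equivariance, all off-diagonal entries of a least-squares solution have the same mean squared error. Theorem 4(ii) with $m+1$ points therefore gives

$$\mathbb E\|B-\Phi\Psi^\top\|_{\mathrm F}^2\le\frac{2\sigma}{\sqrt m}.$$

The operators $\Sigma$ and $\Sigma'$ are independent averages of $m$ copies of $\varphi\otimes\varphi$, so $\mathbb E\|\Sigma'-\Sigma\|_{\mathrm F}^2\le2/m$.

Note that $P=(\Phi\Sigma\Phi^\top)^{1/2}$. Compare both $T$ and $P$ with $(\Phi\Sigma'\Phi^\top)^{1/2}$ by means of (9):

$$\|T-P\|_{\mathrm F}\le\sqrt2\,\|B-\Phi\Psi^\top\|_{\mathrm F}+\sqrt2\,\big\|\Sigma^{1/2}(\Sigma'^{1/2}-\Sigma^{1/2})\big\|_{\mathrm F}.$$

The last norm is at most $\|\Sigma'-\Sigma\|_{\mathrm F}$. To see this, use an eigenbasis of $\Sigma$ on the left and one of $\Sigma'$ on the right, together with $\alpha|\beta-\alpha|\le|\beta^2-\alpha^2|$ for $\alpha,\beta\ge0$. Consequently,

$$\big(\mathbb E\|T-P\|_{\mathrm F}^2\big)^{1/2}\le2\sigma^{1/2}m^{-1/4}+2m^{-1/2}.$$

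Since $P_{ii}\le1/m$, Lemma 10 and the triangle inequality give

$$\Big(\sum_{i\ne j}(\widehat k_{ij}/m-P_{ij})^2\Big)^{1/2}\le\Big(\sum_{i\ne j}(T-P)_{ij}^2\Big)^{1/2}+\Big(\sum_i(T-P)_{ii}^2\Big)^{1/2}+m^{-1/2}\le\sqrt2\,\|T-P\|_{\mathrm F}+m^{-1/2}.$$

By exchangeability, the expected square of the left side is $(m-1)/m$ times the error in the theorem. By Cauchy–Schwarz and $m\ge3$, that error is at most

$$\frac32\Big(8+(2\sqrt2+1)^2\Big)\Big(\frac\sigma{\sqrt m}+\frac1m\Big)\le34\Big(\frac\sigma{\sqrt m}+\frac1m\Big).\qquad∎$$

Theorem 5(ii) and Corollary 6 are proved in Appendices A.5 and A.6.

### 4.4 Results on Indefinite and Matrix-valued Kernels

For indefinite kernel learning, fix $a,b\ge0$ and replace the two classes by $a\mathcal P_m-b\mathcal P_m$ and $a\mathcal P-b\mathcal P$. The latter is convex and weakly compact. The optimal alignment becomes $a\mathcal A_{\mathbf z}(F)+b\mathcal A_{\mathbf z}(-F)$, and similarly in the population. So (5) holds with $2(a+b)$ in place of 2. The proofs above then give the bounds of Theorem 2 and Theorem 4(i)–(ii) with the same replacement.

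Proposition 8 also holds for matrix-valued kernels, with no dependence on the block size $q$. Let $W(a,b)=W(b,a)^\top\in\mathbb R^{q\times q}$, and use the Frobenius inner product on blocks. Let $\mathcal C$ be a compact convex set of PSD matrices of trace at most one that contains a strictly positive definite matrix. In both programs, require each diagonal block to be dominated by some element of $\mathcal C$.

Duality now gives a block-diagonal $D\succeq0$ with $D\succeq A$ and $\sum_ap_ah(D_{aa})=\mathcal A(W)$, where $h$ is the support function of $\mathcal C$. Apply Lemma 7 with $V_i=e_{x_i}\otimes I_q/\sqrt{p_{x_i}}$ and $\Lambda_i=S_{x_ix_i}$. The $i$th term on the right of (6) becomes $(m-1)h(D_{x_ix_i})+\theta+\operatorname{tr}\Delta_i$, and the rest of the proof is unchanged.

## 5. Discussion

The closest predecessor of Theorem 3 is the subsampling theorem of Barak et al. (2011). They reduce the dimension of the feature vectors and discretize them, which gives a sample size polynomial in $1/\epsilon$ for dense bounded instances. Their theorem also covers Lipschitz objectives without convexity, which ours does not. Fanuel et al. (2017) study program (1) for diffusion kernels together with its population version, and obtain statistical guarantees by imposing smoothness.

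For features restricted to $\pm1$, the analogous question is the sample complexity of Max-Cut (Alon et al., 2003; Rudelson and Vershynin, 2007; Mathieu and Schudy, 2008). Bender and Krauthgamer (2026) and He (2026) recently reached the optimal order $\epsilon^{-2}$. Bei and Wu (2026) treat constraint satisfaction over alphabets of constant size. In Theorem 3 the features range over an infinite-dimensional ball, and the leading constant is determined as well.

Bakshi et al. (2020) asked how many entries are needed to detect that a fixed bounded matrix is far from the PSD cone. Nenadov and Verlinde (2026) proved that $O(1/\epsilon)$ random indices suffice at normalized squared Frobenius distance $\epsilon$. This sample bound also follows from Theorem 4(iii), because a PSD sample matrix has $\widehat\sigma=0$. That part further estimates the distance to $\mathcal P$ when the sample matrix is not PSD. Theorem 2 applies to matrices that are not submatrices of any fixed matrix. It can be read as a finite counterpart, with prescribed covariates, of the representation of infinite exchangeable PSD arrays by Dovbysh and Sudakov (1982).

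When $k_F\in\mathcal P$, the residuals are conditionally independent and centered. The rate in Theorem 4(ii) then follows from known arguments based on Grothendieck's inequality (Srebro and Shraibman, 2005; Guédon and Vershynin, 2016; Cai and Zhou, 2016). The new case is the misspecified one, where the residuals are dependent and do not average out. For independent noise, the value 2 was found asymptotically by Montanari and Sen (2016); see Fan and Montanari (2017) for sparse graphs. Theorem 3 shows that no model is worse, at any sample size.

Lemma 7 is in the spirit of sequential barrier arguments (Batson et al., 2012; Srivastava and Vershynin, 2013) and of martingale analyses of Gaussian elimination (Kyng and Sachdeva, 2016). The matrix $(BB^\top)^{1/2}$ is the column-sampling approximation studied by Kumar et al. (2009). Formula (3) turns it into a feature map that can be evaluated one point at a time.

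The results have limits. Theorem 2 concerns the conditional mean of the learned matrix, and an arbitrary algorithm may fluctuate widely around that mean. The kernel it provides need not be smooth. The extension (3) solves one semidefinite program per point, and we do not claim that its diagonal is bounded by one. We have not evaluated it experimentally.

## 6. Conclusion

Positive definiteness passes from a learned matrix in $\mathcal P_m$ to its underlying kernel with error at most $2/\sqrt{m-1}$, whatever algorithm produced the matrix, and the constant is optimal. As a result, risk minimization over $\mathcal P_m$ approximates the corresponding problem over PD kernels without any capacity condition. The least-squares solution extends to new points at the minimax rate.

## Appendix A. Proofs

### A.1 The Class $\mathcal P$ Is Convex and Closed

Convexity follows by concatenating rescaled feature maps.

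Let $k_n\in\mathcal P$ have feature maps $\varphi_n$, and suppose $k_n\to k$ in $L^2$. The integral operator $L_k$ is PSD, so $k=\sum_j\mu_je_j\otimes e_j$ with $\mu_j\ge0$ and orthonormal $e_j$. Let $\Omega\subseteq X$ be measurable, and let $(f_l)$ be an orthonormal basis of $L^2(\Omega)$. Parseval's identity and Fatou's lemma give

$$\int_\Omega\sum_j\mu_je_j^2\,d\rho_X=\sum_l\langle f_l,L_kf_l\rangle\le\liminf_n\sum_l\langle f_l,L_{k_n}f_l\rangle=\liminf_n\int_\Omega\|\varphi_n\|^2d\rho_X\le\rho_X(\Omega).$$

Thus $\varphi=(\sqrt{\mu_j}\,e_j)_j$ has norm at most one almost everywhere. Setting it to zero on the exceptional set shows that $k\in\mathcal P$. ∎

### A.2 Proof of Proposition 9

Elements of $\mathcal P$ and $\mathcal P_m$ are bounded by one entrywise. Hence $\mathbb E\mathcal A_{\mathbf z}(F)$, $\mathcal A(F)$ and $\|F\|$ are all 1-Lipschitz in the $L^2$ distance between models.

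Consider a symmetric step function on the square of a finite partition of $X$. It defines a model on the finite space of cells, with the same norm and the same law of responses. The population optimum of the finite model is no larger, since its feature maps lift to $X$. Such step functions are dense among symmetric kernels, so the inequality holds for all noiseless models.

For a general model, truncation lets us assume that $F$ is bounded. Let $\omega=(\omega_{ab})_{a,b\le N}$ be symmetric, with independent uniform entries for $a\le b$. On $X\times\{1,\dots,N\}$, with the uniform law on the second factor, define the noiseless model

$$W_\omega\big((x,a),(x',b)\big)=F(x,x',\omega_{ab}).$$

The second coordinates of $m$ sample points are distinct with probability $\pi_N$, and $\pi_N\to1$ as $N\to\infty$. On that event, after averaging over $\omega$, the responses have the same law as under $F$. Since $\mathcal A_{\mathbf z}\ge0$ and $\mathbb E_\omega\|W_\omega\|^2=\|F\|^2$, the noiseless case gives

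$$\pi_N\,\mathbb E\mathcal A_{\mathbf z}(F)\le\mathbb E_\omega\mathcal A(W_\omega)+c\|F\| .$$

Write $W_\omega=k_F+Z$. Averaging a feature map over the second coordinate preserves its alignment with $k_F$. Its alignment with $Z$ is $\sum_l\langle\varphi_l,L_Z\varphi_l\rangle\le\|L_Z\|_{\mathrm{op}}$, where $\varphi_l$ are its coordinates. Hence

$$\mathcal A(W_\omega)\le\mathcal A(F)+\|L_Z\|_{\mathrm{op}} .$$

Finally, $\operatorname{tr}L_Z^4$ is the mean product of $Z$ around a cycle of four random points. The expectation of this product over $\omega$ vanishes when their second coordinates are distinct. Therefore $\mathbb E_\omega\|L_Z\|_{\mathrm{op}}^4\le6(2\|F\|_\infty)^4/N$. Let $N\to\infty$. ∎

### A.3 Optimality of the Constant

The example is that of Montanari and Sen (2016), and we include the short argument. Let the responses be independent standard Gaussians, so that $\mathcal A(F)=0$ and $\|F\|=1$. Complete $Y$ with independent $N(0,2)$ diagonal entries, which makes its law orthogonally invariant.

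Fix $\eta\in(0,1/2)$ and put $r=\lfloor\eta m\rfloor$. Let $\Pi$ project onto the top $r$ eigenvectors of $Y$. Each $\Pi_{ii}$ has law $\mathrm{Beta}(r/2,(m-r)/2)$. Exponential concentration and a union bound give $\max_i\Pi_{ii}\to\eta$ in probability. Substituting $K=\Pi/\max_i\Pi_{ii}$ into (1) yields

$$m(m-1)\mathcal A_{\mathbf z}\ge\frac{r\,\lambda_r(Y)}{\max_i\Pi_{ii}}-\sum_i|Y_{ii}| ,$$

where $\lambda_r$ is the $r$th largest eigenvalue.

The last sum is $O(m)$ in probability. By the semicircle law, $\lambda_r(Y)/\sqrt m$ converges in probability to a quantile that tends to 2 as $\eta\to0$. Since $\mathcal A_{\mathbf z}\ge0$, we obtain $\liminf_m\sqrt m\,\mathbb E\mathcal A_{\mathbf z}\ge2$. This proves optimality in Theorem 3.

Now suppose Theorem 2 holds with a bound $c_m$. For a noiseless $W$ on a finite space, apply it to a maximizer $K$ of (1):

$$\mathbb E\mathcal A_{\mathbf z}(W)=\langle W,\bar k\rangle\le\mathcal A(W)+c_m\|W\|.$$

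Proposition 9 extends this inequality to the Gaussian model. Hence $\liminf_m\sqrt m\,c_m\ge2$. ∎

### A.4 Proof of Lemma 10

For $t>0$ put $Q=(I+BB^\top/t^2)^{-1}$ and $H=I-Q$. Then $0\preceq H\prec I$. The identity $\int_0^\infty\alpha^2(\alpha^2+t^2)^{-1}dt=\pi\alpha/2$ for $\alpha\ge0$ gives

$$T=\frac2\pi\int_0^\infty H\,dt .$$

Fix $i\ne j$, and form $R_t$ from the other rows. The Schur complement and Woodbury formulas give

$$\begin{pmatrix}Q_{ii}&Q_{ij}\\Q_{ij}&Q_{jj}\end{pmatrix}^{-1}=\begin{pmatrix}1+b_i^\top R_tb_i&b_i^\top R_tb_j\\b_i^\top R_tb_j&1+b_j^\top R_tb_j\end{pmatrix}.$$

Since $Q_{ij}=-H_{ij}$, the integrand in (3) equals $H_{ij}(1-r_{ij})$, where $r_{ij}=H_{ij}^2/(Q_{ii}Q_{jj})\in[0,1)$.

From $H^2\preceq H$ we have

$$\sum_{j\ne i}H_{ij}^2\le H_{ii}Q_{ii}\le\frac14 .\tag{10}$$

In particular $r_{ij}Q_{jj}\le H_{ii}$, and so $r_{ij}=r_{ij}Q_{jj}+r_{ij}H_{jj}\le H_{ii}+H_{jj}$. Therefore

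$$\big|\widehat k_{ij}/m-T_{ij}\big|\le a_{ij}+a_{ji},\qquad a_{ij}=\frac2\pi\int_0^\infty|H_{ij}|\,H_{ii}\,dt .$$

Minkowski's integral inequality and (10) give $(\sum_{j\ne i}a_{ij}^2)^{1/2}\le T_{ii}/2$. Hence

$$\sum_{i\ne j}(a_{ij}+a_{ji})^2\le4\sum_{i\ne j}a_{ij}^2\le\sum_iT_{ii}^2.\qquad∎$$

### A.5 Proof of Theorem 5(ii)

We bound the Bayes risk under two priors. Each assigns independent random unit feature vectors to the $n^2$ elements of $X$, and each has $k^*=k_F$. The $n$ sample points are distinct with probability at least $1/2$, and we condition on this event. Their features are then independent, and the points themselves carry no information about the features.

*The term $\sigma_0/\sqrt n$.* Assume $\sigma_0>0$ and put $r=\lceil\sqrt{2n}/\sigma_0\rceil\le5\sqrt n/(2\sigma_0)$. Let the features be $s_i/\sqrt r$, with $s_i$ uniform on $\{\pm1\}^r$. The responses are $\langle s_i,s_j\rangle/r$ plus $N(0,\sigma_0^2)$ noise.

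Reveal $s_2,\dots,s_n$ to the estimator. The posterior of $s_1$ depends only on $\mathcal I=(s_j,y_{1j})_{j\ge3}$, and $s_2$ is independent of $(s_1,\mathcal I)$. With $\mu=\mathbb E[s_1\mid\mathcal I]$, the Bayes risk is

$$r^{-2}\,\mathbb E\operatorname{tr}\operatorname{Cov}(s_1\mid\mathcal I)=r^{-2}\big(r-\mathbb E\|\mu\|^2\big).$$

Write $I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality, independence of the coordinates of $s_1$, and comparison with pure Gaussian noise give, in turn,

$$\frac12\mathbb E\|\mu\|^2\le\sum_{l=1}^rI(s_{1l};\mathcal I)\le I(s_1;\mathcal I)\le\frac{n-2}{2r\sigma_0^2}\le\frac r4 .$$

The conditional Bayes risk is thus at least $1/(2r)\ge\sigma_0/(5\sqrt n)$.

*The term $1/n$.* Let the features be uniform among $n$ orthonormal vectors, with no noise. Reveal the features of $x_3,\dots,x_n$, and let $u\ge2$ be the number of vectors they leave unused.

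With conditional probability $(u/n)^2$, all observed responses of $x_1$ and $x_2$ vanish. In that case $k^*(x_1,x_2)$ is Bernoulli with parameter $1/u$, so its variance is at least $1/(2u)$. Since $\mathbb Eu=n(1-1/n)^{n-2}\ge n/e$, the conditional Bayes risk is at least $\mathbb Eu/(2n^2)\ge1/(2en)$.

Removing the conditioning, the worst-case risk is at least $\max\{\sigma_0/(10\sqrt n),\,1/(4en)\}$. This implies the claim because $4e<11$. ∎

### A.6 Proof of Corollary 6

Let $k_\lambda$ attain $\mathcal D(\lambda)$, let $\mathcal J$ be the objective in (4), and put $h=k_{\mathbf z,\lambda}-k_\lambda$. Since $\mathcal J$ is quadratic with minimizer $k_{\mathbf z,\lambda}$,

$$\|h\|_m^2+\lambda\|h\|_{\underline{\mathcal H}}^2=\mathcal J(k_\lambda)-\mathcal J(k_{\mathbf z,\lambda})\le\mathcal J(k_\lambda).$$

Apply (7) to the operators $\underline k((x_i,x_j),\cdot)^{\otimes2}$, whose Hilbert–Schmidt norms are at most $\mathcal G^2$. With probability at least $1-2\mathcal G^4/(m\lambda^2)\ge1-\delta/2$, their average is within $\lambda$ of its mean. On this event,

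$$\|h\|^2\le\|h\|_m^2+\lambda\|h\|_{\underline{\mathcal H}}^2\le\mathcal J(k_\lambda).$$

Theorem 4(ii) gives $\mathbb E\mathcal J(k_\lambda)\le2\mathcal D(\lambda)+4\sigma/\sqrt{m-1}$. By Markov's inequality, $\mathcal J(k_\lambda)$ is at most $2/\delta$ times this bound with probability at least $1-\delta/2$. The claim follows from $\|k_{\mathbf z,\lambda}-k^*\|^2\le2\|h\|^2+2\mathcal D(\lambda)$. ∎
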